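\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Square-Root Law for Adaptive Loss Weights\\ under a Changing Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks are trained on a weighted sum of losses, and the weights are often chosen to equalize the diagonal blocks of the neural tangent kernel (NTK). For a constant kernel, this removes the effect of imbalance on the convergence rate. We ask what weights can achieve when the kernel changes during training. We consider least-squares problems with relatively Lipschitz Jacobians in which the equalized kernel has smallest eigenvalue at least $\mu>0$, the block traces vary by a factor of at most $\kappa$, and a parameter $\nu$ measures the possible drift of the kernel. For two losses and $2\le\nu\le\mu^{-1/2}$, we prove that the best deterministic, linearly stable weighting rule needs $\mu^{-1}(\min\{\sqrt\kappa,\nu\}+\log(1/\eps))$ gradient steps in the worst case to reach relative accuracy $\eps$, up to factors logarithmic in $\kappa$ and $\nu$. Thus, under strong drift, adaptivity reduces the cost of imbalance from $\kappa$ to $\sqrt\kappa$ and no further. The bound is attained by two explicit rules, which apply to any number of losses and need only rough sketches of the block traces. Finally, for two losses and sufficiently small $\mu$, we show that weights chosen in hindsight remove the imbalance up to a logarithmic factor.
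\end{abstract}

\section{Introduction}

Many training problems ask for several losses $\L_1,\dots,\L_m$ to be made small at once. The usual approach is to take gradient steps on a weighted sum,
\[
    \theta_{t+1}=\theta_t-\sum_{i=1}^m\lambda_{i,t}\nabla\L_i(\theta_t),
\]
where we have absorbed the learning rate into the weights $\lambda_{i,t}\ge0$. Physics-informed neural networks (PINNs) \cite{RPK} are a standard example. Their losses measure the residuals of a partial differential equation (PDE) and of its boundary and initial conditions, and these can differ greatly in their sensitivity to the parameters. With equal weights, the most sensitive loss limits the learning rate while the least sensitive one determines the training time.

Wang, Yu, and Perdikaris \cite{WYP} proposed to divide each loss by the trace of its block of the \textit{neural tangent kernel} (NTK). If the kernel is constant, the resulting rate is the smallest eigenvalue $\mu$ of the equalized kernel, whatever the original imbalance. The kernel does change for networks of finite width, and for nonlinear PDEs it changes even at infinite width \cite{BBC}. This is why the weights are made adaptive. Hirsch and Pichi \cite{HP} studied the convergence of the adaptive iteration, showed how to estimate the weights by sketching, and left the optimal choice of weights as an open question.

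Two questions therefore remain. First, which rate can adaptive weights guarantee when the kernel changes? In particular, is there a rule that retains the rate $\mu$ suggested by the constant kernel? Second, can the best weights be computed cheaply?

We answer both in the worst case, for problems in which the equalized kernel remains positive definite and the Jacobians are Lipschitz relative to their size (Assumption \ref{ass}). Two parameters appear besides $\mu$. The \textit{imbalance} $\kappa$ bounds the factor by which the block traces vary. The \textit{drift} $\nu$ is the natural bound on the distance to a solution, divided by the distance over which a Jacobian can change by its own size. We consider all deterministic rules that choose linearly stable weights from the residuals and Jacobians at the iterates so far. For two losses and $2\le\nu\le\mu^{-1/2}$, Theorem \ref{thm:law} shows that the best such rule needs
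\begin{equation}\label{eq:law}
    \frac1\mu\Big(\min\{\sqrt\kappa,\nu\}+\log\frac1\eps\Big)
\end{equation}
steps to reduce the largest residual by the factor $\eps$, up to factors logarithmic in $\kappa$ and $\nu$. Under strong drift, weights whose ratio is fixed at initialization need order $\kappa/\mu$ steps. So adaptivity gives a quadratic improvement in the imbalance, but no rule of this kind retains the rate $\mu$.

The square root has a simple heuristic explanation. Suppose that one loss is $\kappa$ times stiffer than the other, so that its weight cannot exceed about $1/\kappa$. If the soft loss has weight $\lambda$, then the stiff residual grows until it balances the pull of the soft loss, which can require it to be $\lambda\sqrt\kappa$ times the soft residual. For a constant kernel this growth is harmless, since a stiff residual is easy to remove. If the stiff loss later becomes soft, the growth turns into an error that is hard to remove. The largest weight that avoids this risk is $\lambda\approx1/\sqrt\kappa$.

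The two terms in the minimum in \eqref{eq:law} correspond to two explicit rules. The first weights each loss by a power of its own value. The second uses the NTK weights after a warm-up in which each loss only has to follow a decreasing target. Both take one weighted gradient per step and need the block traces only within a factor of two, which settles the second question. We also show, for two losses and $\mu\le1/(\kappa\nu^4)$, that on each problem some sequence of stable weights attains the rate $\mu$ up to a logarithmic factor. In that range, the square root is the cost of not knowing how the kernel will change.

\textit{Outline.}
Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:ntk} defines the loss and the class of weighting rules. In Section \ref{sec:conv}, we analyze the two rules and their sketched versions. Section \ref{sec:opt} contains the lower bound, the square-root law, and the result on weights chosen in hindsight.

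\subsection{Literature Review}\label{sec:lit}

Adaptive weights for PINNs have been based on gradient statistics \cite{WTP}, on the NTK \cite{WYP}, and on the size of the residuals \cite{RBA}. A recent benchmark finds that no single balancing method dominates \cite{PINNeval}. The closest theoretical work is \cite{HP}, which states an $O(1/T)$ bound on the averaged squared residual under uniform spectral bounds on the kernel and the weights. That bound does not show an advantage over constant weights, and we do not rely on it (see Remark \ref{rem:lyapunov}). We are not aware of an earlier lower bound for general weighting rules under a changing kernel.

With constant weights, a uniformly positive kernel gives linear convergence \cite{OS,LZB}. In our notation, this argument gives order $\kappa\mu^{-1}\log(1/\eps)$ steps when $\nu\le\mu^{-1/2}$. For general smooth functions satisfying a Polyak--{\L}ojasiewicz inequality, the linear dependence on the condition number cannot be improved \cite{YFL}. Our improvement uses the splitting of the objective into separate losses. For a constant kernel, NTK weighting is a form of the classical row equilibration \cite{vdS}. Recent convergence results for wide PINNs treat nonlinear PDEs \cite{SSC} and second-order methods \cite{RSS}.

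Several of our tools are known. The first rule descends an $\ell^q$ norm of the residual blocks. Smoothing a maximum is a standard device \cite{Nesterov,Lin}, and large exponents were advocated for PINNs on other grounds in \cite{Lp}. Our smoothness assumption is in the spirit of \cite{ZHSJ}, and the warm-up is a continuation method \cite{AG}. The lower bound uses a resisting oracle \cite{NY} and builds a function around the iterates, as is done in \cite{CGT}. The hindsight result combines the geometric mean of the losses \cite{Chennupati} with a topological shooting argument of the type introduced by Wa\.zewski \cite{Wazewski}. The concentration of Gaussian trace estimators is classical \cite{AT,LM}.

\section{Neural Tangent Kernel and Loss Weights}\label{sec:ntk}

\subsection{Physics-Informed Loss}

Let $u_\theta$, with $\theta\in\R^p$, be a model for the solution of $\mathcal Du=f$ in $\Omega$ and $\mathcal Bu=g$ on $\partial\Omega$. Evaluating $\mathcal Du_\theta-f$ and $\mathcal Bu_\theta-g$ at collocation points gives a residual vector $\calR(\theta)\in\R^n$. We split it into blocks $\calR_i(\theta)\in\R^{n_i}$ and set
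\[
    \L_i(\theta)=\tfrac12\|\calR_i(\theta)\|^2,\qquad i=1,\dots,m.
\]
The usual choice is $m=2$, with an interior block and a boundary block, while $m=n$ gives one weight per point. As in \cite{HP}, the analysis concerns a general residual map, which we take to be of class $C^1$.

We write $\nabla\calR\in\R^{p\times n}$ for the matrix whose columns are the gradients of the entries of $\calR$. The NTK and its block traces are
\[
    K(\theta)=\nabla\calR(\theta)^\top\nabla\calR(\theta),\qquad
    \tau_i(\theta)=\Tr K_{ii}(\theta)=\|\nabla\calR_i(\theta)\|_F^2.
\]
Here $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We let $\diag(c_i)$ be the block diagonal matrix with blocks $c_iI_{n_i}$, and we write $\|y\|_\Lambda^2=y^\top\Lambda y$ and $x_+=\max\{x,0\}$.

\subsection{Weighting Rules}

With $\Lambda_t=\diag(\lambda_{i,t})$ and $\lambda_{i,t}\ge0$, the iteration reads
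\begin{equation}\label{eq:gd}
    \theta_{t+1}=\theta_t-\nabla\calR(\theta_t)\Lambda_t\calR(\theta_t).
\end{equation}
To first order, it multiplies the residual by $I-K(\theta_t)\Lambda_t$. We call the weights, and the step, \textit{stable} if the eigenvalues of $K(\theta_t)\Lambda_t$ lie in $[0,2]$. This is the usual restriction on the learning rate. Since these are the eigenvalues of $\Lambda_t^{1/2}K\Lambda_t^{1/2}$, we have
\begin{equation}\label{eq:stable}
    \sum_i\lambda_i\tau_i\le2
    \quad\Longrightarrow\quad\text{stable}\quad\Longrightarrow\quad
    \lambda_i\|K_{ii}\|\le2\ \text{ for all }i.
\end{equation}
For example, the NTK weights of \cite{WYP} with learning rate $1/(m\Tr K)$ are $\lambda_i=1/(m\tau_i)$, and they are stable.

A \textit{rule} is a deterministic map from the history $(\theta_k,\calR(\theta_k),\nabla\calR(\theta_k))_{k\le t}$ to stable weights $\Lambda_t$. It may use unlimited computation and may know the constants in Assumption \ref{ass} below. This covers weights based on the NTK, on gradient norms, or on loss values, with any averaging or update frequency, provided that the steps are stable. A rule is \textit{frozen} if every $\Lambda_t$ is a multiple of $\Lambda_0$, so that only the learning rate adapts.

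\begin{remark}\label{rem:lyapunov}
The unweighted loss need not decrease under NTK weights, however small the learning rate. For $K=\left(\begin{smallmatrix}1&-3\\-3&10\end{smallmatrix}\right)$, these weights are proportional to $\Lambda=\left(\begin{smallmatrix}10&0\\0&1\end{smallmatrix}\right)$, and $\calR=(2,1)^\top$ gives $\calR^\top K\Lambda\calR=-16$. In particular, the inequality $\calR^\top K\Lambda\calR\ge\lambda_{\min}(K)\lambda_{\min}(\Lambda)\|\calR\|^2$ used in the proof of \cite[Theorem 1]{HP} does not hold in general.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Let $\calP$ be the set of all points that can be reached from $\theta_0$ by finitely many stable steps. It does not depend on the rule. Stable weights remain stable when scaled down, so $\calP$ contains the whole segment traversed by each step.

\begin{assumption}[Problem Class]\label{ass}
There are constants $\mu,\beta,D>0$ and $\kappa\in[1,\infty]$ such that, for all $i$ and all $\theta,\theta'\in\calP$:
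\begin{enumerate}[ref={\theassumption.\arabic*}]
    \item\label{ass:size} $1\le\tau_i(\theta)\le\kappa$ and $\|\calR_i(\theta_0)\|\le D$.
    \item\label{ass:cond} $K(\theta)\succeq m\mu\diag(\tau_i(\theta))$.
    \item\label{ass:smooth} If $\beta\|\theta'-\theta\|\le1$, then
    $\|\nabla\calR_i(\theta')-\nabla\calR_i(\theta)\|_F\le\beta\|\theta'-\theta\|\sqrt{\tau_i(\theta)}$.
\end{enumerate}
The drift is defined as $\nu=\beta D/\sqrt\mu$.
\end{assumption}

The lower bound $1$ in Assumption \ref{ass:size} is a choice of units. Assumption \ref{ass:cond} says that the smallest eigenvalue of $K\Lambda$ is at least $\mu$ for the NTK weights $\lambda_i=1/(m\tau_i)$. It implies $\mu\le1/m$ and, like the spectral assumption in \cite{HP}, it requires $n\le p$. Assumption \ref{ass:smooth} holds on all of $\R^p$ if $\nabla\calR_i$ is locally Lipschitz and
\begin{equation}\label{eq:pointwise}
    \limsup_{\theta'\to\theta}\frac{\|\nabla\calR_i(\theta')-\nabla\calR_i(\theta)\|_F}{\|\theta'-\theta\|}\le\frac\beta2\sqrt{\tau_i(\theta)}\qquad\text{for all }\theta.
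\end{equation}
This follows from Gr\"onwall's inequality and the bound $e^{x/2}-1\le x$ on $[0,1]$.

The drift is the ratio of $D/\sqrt\mu$, the scale of the distance to a solution, to $1/\beta$, the scale on which the Jacobians change. Our lower bound will assume $\nu\le\mu^{-1/2}$, that is, $\beta D\le1$. In that range, for residuals of size $D$, the part of the Hessian of $\L_i$ not described by the NTK has norm at most $\tau_i$. The results of this section hold for every $\nu$.

\begin{lemma}[One Step]\label{lem:step}
Let Assumption \ref{ass} hold and let $\theta\in\calP$. For all $w_1,\dots,w_m\ge0$,
\begin{equation}\label{eq:pl}
    \Big\|\sum_iw_i\nabla\L_i\Big\|^2\ge m\mu\sum_iw_i^2\tau_i\|\calR_i\|^2.
\end{equation}
If $\theta\mapsto\theta-v$ is a stable step with $\beta\|v\|\le1$, then $\Delta_i=\calR_i(\theta-v)-\calR_i(\theta)$ satisfies
\begin{equation}\label{eq:taylor}
    \Delta_i=-\nabla\calR_i^\top v+\rho_i,\qquad
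    \|\rho_i\|\le\tfrac\beta2\sqrt{\tau_i}\,\|v\|^2,\qquad
    \|\Delta_i\|\le\tfrac32\sqrt{\tau_i}\,\|v\|.
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:pl}, apply Assumption \ref{ass:cond} to the vector $\diag(w_i)\calR$. For \eqref{eq:taylor}, integrate Assumption \ref{ass:smooth} along the step.
\end{proof}

Both algorithms use estimates $\widehat\tau_i$ of the traces. We call them \textit{admissible} at $\theta$ if
\[
    2\tau_i(\theta)\le\widehat\tau_i\le4\tau_i(\theta)\qquad\text{for all }i.
\]
The choice $\widehat\tau_i=2\tau_i$ makes the algorithms deterministic. Section \ref{sec:sketch} gives a cheaper choice.

\subsection{Power Weights}

The first rule lets a stiff residual grow until it is comparable to the largest one, and then holds it there. The relative weights depend only on the loss values, and the traces enter only through the learning rate.

\begin{algorithm}[ht]
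\caption{Gradient descent with power weights}\label{alg:power}
\begin{algorithmic}[1]
\Require $\theta_0$, $\kappa<\infty$, $\beta$
\State $q\gets2+\log_2(2m\sqrt\kappa)$
\For{$t=0,1,\dots$ while $\calR(\theta_t)\ne0$}
    \State $V\gets\big(\sum_i\|\calR_i(\theta_t)\|^q\big)^{1/q}$ and $w_i\gets(\|\calR_i(\theta_t)\|/V)^{q-2}$
    \State Obtain estimates $\widehat\tau_i$ that are admissible at $\theta_t$
    \State $\eta\gets\Big[8\big(m\sum_i\widehat\tau_iw_i^2\big)^{1/2}\big(q\max_i\sqrt{\widehat\tau_i}+\beta V\big)\Big]^{-1}$
    \State Take the step \eqref{eq:gd} with $\lambda_i=\eta w_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with Power Weights]\label{thm:power}
Under Assumption \ref{ass} with $\kappa<\infty$, the steps of Algorithm \ref{alg:power} are stable, and
\[
    \max_i\|\calR_i(\theta_t)\|\le2D\exp\Big(-\frac{\mu t}{512\,(q\sqrt\kappa+2\beta D)}\Big).
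\]
\end{theorem}
\begin{proof}
Consider an iterate in $\calP$ with $V>0$. Set $x_i=\|\calR_i\|/V\le1$ and $\bar\tau=\max_i\tau_i$, and define
\[
    B=\Big(\sum_i\tau_iw_i^2\Big)^{1/2},\qquad
    G=\sqrt m\,B\,(q\sqrt{\bar\tau}+\beta V),\qquad
    g=\sum_iw_i\nabla\L_i.
\]
The step is $v=\eta g$, and admissibility gives $1/(32G)\le\eta\le1/(8G)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
    1=\sum_ix_i^q\le\sum_i\sqrt{\tau_i}\,w_i\le\sqrt m\,B.
\end{equation}
Hence $\sum_i\tau_iw_i\le\sqrt{m\bar\tau}\,B\le G$, and the step is stable by \eqref{eq:stable}. Also $\|g\|\le\sqrt m\,BV$, so that $\beta\|v\|\le1/8$ and $\sqrt{\bar\tau}\|v\|\le V/(8q)$. Lemma \ref{lem:step} therefore gives $\|\Delta_i\|\le3V/(16q)$.

We first bound $g$ from below. If $x_i\le1/2$, then $w_i\le2^{2-q}=1/(2m\sqrt\kappa)$. Such blocks contribute at most $1/(4m)\le B^2/4$ to $B^2$. Keeping only the other blocks in \eqref{eq:pl}, we obtain
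\begin{equation}\label{eq:glower}
    \|g\|^2\ge m\mu V^2\sum_i\tau_iw_i^2x_i^2\ge\tfrac18m\mu V^2B^2.
\end{equation}

Next let $V'$ be the value of $V$ after the step. The Hessian of $y\mapsto\|y\|^q/q$ has norm $(q-1)\|y\|^{q-2}$. Taylor's theorem and \eqref{eq:taylor} thus give
\begin{equation}\label{eq:qtaylor}
    \frac{(V')^q-V^q}{qV^{q-2}}\le-\eta\|g\|^2
    +\frac\beta2\|v\|^2\sum_iw_i\sqrt{\tau_i}\|\calR_i\|
    +\frac{9q}8\|v\|^2\sum_i\tau_i\Big(x_i+\frac3{16q}\Big)^{q-2}.
\end{equation}
The first sum is at most $\sqrt m\,BV$. For the second, we use
\[
    \Big(x_i+\frac3{16q}\Big)^{q-2}\le e^{3/8}\max\{x_i,\tfrac12\}^{q-2}\le\tfrac32(w_i+2^{2-q}),
    \qquad
    2^{2-q}\sum_i\tau_i\le\tfrac12\sqrt{\bar\tau}\le\tfrac12\sqrt{m\bar\tau}\,B.
\]
The second sum is therefore at most $\frac94\sqrt{m\bar\tau}\,B$. Together, the last two terms of \eqref{eq:qtaylor} are at most $3G\|v\|^2\le\frac12\eta\|g\|^2$. Using $1-x\le e^{-x}$, then \eqref{eq:glower} and \eqref{eq:cs}, we conclude that
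\[
    V'\le V\exp\Big(-\frac{\eta\|g\|^2}{2V^2}\Big)
    \le V\exp\Big(-\frac{m\mu B^2}{512\,G}\Big)
    \le V\exp\Big(-\frac\mu{512\,(q\sqrt\kappa+\beta V)}\Big).
\]
Initially $V\le m^{1/q}D\le2D$, and always $\max_i\|\calR_i\|\le V$. The result follows by induction.
\end{proof}

\subsection{NTK Weights with Warm-Up}

The second rule applies the NTK weights only to the part of each residual that exceeds a target. The targets decrease slowly enough that the kernel changes little while the iterate catches up. Once they reach zero, the algorithm is NTK weighting with periodic updates, as in \cite{WYP,HP}.

\begin{algorithm}[ht]
\caption{Gradient descent with NTK weights and warm-up}\label{alg:warm}
\begin{algorithmic}[1]
\Require $\theta_0$, $\mu$, $\nu$
\State $k_0\gets\lceil72\nu\rceil$
\For{phases $k=1,2,\dots$}
    \State $c_i\gets(1-k/k_0)_+\|\calR_i(\theta_0)\|$
    \State Obtain estimates $\widehat\tau_i$ that are admissible at the current iterate
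    \State Take $\lceil42/\mu\rceil$ steps \eqref{eq:gd} with
    $\lambda_i=\dfrac1{m\widehat\tau_i}\Big(1-\dfrac{c_i}{\|\calR_i(\theta_t)\|}\Big)_+$
    \Comment{$\lambda_i=0$ if $\calR_i(\theta_t)=0$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with Warm-Up]\label{thm:warm}
Under Assumption \ref{ass}, with $\kappa=\infty$ allowed, the steps of Algorithm \ref{alg:warm} are stable and the iterates converge to a zero of $\calR$. For every $j\ge0$, the iterate at the end of phase $k_0+j$ satisfies
\[
    \Big(\frac1m\sum_i\frac{\|\calR_i\|^2}{\tau_i}\Big)^{1/2}\le2^{-j}D.
\]
In particular, for $\kappa<\infty$ and $\eps\in(0,1)$, we have $\max_i\|\calR_i\|\le\eps D$ after
\[
    \Big\lceil\frac{42}\mu\Big\rceil\Big(\lceil72\nu\rceil+\Big\lceil\log_2\frac{\sqrt{m\kappa}}\eps\Big\rceil\Big)
    \quad\text{steps.}
\]
\end{theorem}
\begin{proof}
For given targets, let $E_i$ be the difference between $\calR_i$ and its projection onto the ball of radius $c_i$ about the origin. Thus $\|E_i\|=(\|\calR_i\|-c_i)_+$. Define
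\[
    \calE(\theta)=\Big(\frac1m\sum_i\frac{\|E_i(\theta)\|^2}{\tau_i(\theta)}\Big)^{1/2}.
\]
Suppose that a phase starts at $\bar\theta\in\calP$ with $\calE(\bar\theta)\le\sqrt\mu/(36\beta)$. We claim that its steps are stable, that their total length is at most $9\calE(\bar\theta)/\sqrt\mu$, and that the phase ends with $\calE\le\calE(\bar\theta)/2$.

Set $W=\diag(1/(m\widehat\tau_i))$ and $e=\|E\|_W$, so that each step is $v=\nabla\calR\,WE$. At points of $\calP$ within distance $1/(4\beta)$ of $\bar\theta$, Assumption \ref{ass:smooth} gives $\tau_i/\tau_i(\bar\theta)\in[\frac9{16},\frac{25}{16}]$, and hence $\tau_i/\widehat\tau_i\in[\frac18,1]$. At such a point the step is stable and $\|\nabla\calR\,W^{1/2}\|_F\le1$. Together with Assumption \ref{ass:cond}, this yields
\begin{equation}\label{eq:compare}
    e\le\calE\le\sqrt8\,e,\qquad \sqrt{\mu/8}\;e\le\|v\|\le e.
\end{equation}
Assume also that $e\le e(\bar\theta)$, so that $\beta e\le1/36$. By Lemma \ref{lem:step}, $\|\rho\|_W\le\frac\beta2\|v\|^2$ and $\|\Delta\|_W\le(1+\beta e/2)\|v\|$. The distance from a point to a ball is at most its distance to any point of that ball. Comparing with the old projections, we see that the new value $e'$ satisfies
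\[
    (e')^2\le\|E+\Delta\|_W^2
    \le e^2-\big(2-\beta e-(1+\beta e/2)^2\big)\|v\|^2
    \le e^2-\tfrac23\|v\|^2.
\]
If $e=0$, then nothing moves. Otherwise $e'\le e-\|v\|^2/(3e)$, and \eqref{eq:compare} gives
\[
    e'\le(1-\mu/24)\,e,\qquad \|v\|\le\frac9{\sqrt\mu}(e-e').
\]
The second inequality telescopes, so the distance traveled in the phase is at most $9e(\bar\theta)/\sqrt\mu\le1/(4\beta)$. Both hypotheses therefore persist at the next iterate. Finally, $\sqrt8\exp(-42/24)<1/2$, and the claim follows from \eqref{eq:compare}.

Let $\calE_k$ be the value of $\calE$ at the start of phase $k$. Since $\tau_i\ge1$, each lowering of the targets increases $\calE$ by at most $D/k_0$. Thus $\calE_1\le D/k_0$, and $\calE_{k+1}\le\calE_k/2+D/k_0$ whenever the claim applies to phase $k$. By induction,
\[
    \calE_k\le\frac{2D}{k_0}\le\frac{\sqrt\mu}{36\beta}\qquad\text{for all }k.
\]
From phase $k_0$ on, the targets vanish and each phase halves $\calE$. This gives the stated bounds. It also shows that the step lengths are summable, so the iterates converge. By continuity of $\calR$ and $\tau_i$, the limit is a zero of $\calR$.
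\end{proof}

Because Theorem \ref{thm:warm} needs no upper bound on the kernel, it applies globally to some PDEs with exponential nonlinearities. We give an example for a model that is linear in its parameters, such as a random feature model.

\begin{corollary}[Poisson--Boltzmann Equation]
Consider $-a\Delta u+c\sinh u=f$ in $\Omega$ and $u=g$ on $\partial\Omega$, with $a,c>0$. Let $u_\theta(x)=\langle\theta,\varphi(x)\rangle$ and $\theta_0=0$, and use one loss for each of the $n$ collocation points. Let $\Psi$ have the columns $\varphi(x)$ for all collocation points and $\Delta\varphi(x)$ for the interior ones, and assume $I\preceq\Psi^\top\Psi\preceq\Theta I$. Then the conclusions of Theorem \ref{thm:warm} for $\kappa=\infty$ hold with $\mu=1/(n\Theta)$, $\beta=2\Theta$, and any $D>0$ that bounds $|f|/\sqrt{a^2+c^2}$ and $|g|$ at the collocation points.
\end{corollary}
\begin{proof}
The iterates of Algorithm \ref{alg:warm} and the ratios $\|\calR_i\|^2/\tau_i$ are unchanged when a block is rescaled, so we may assume $a^2+c^2=1$. We have $\nabla\calR_i=\Psi b_i$ for vectors $b_i$ with disjoint supports. Here $\|b_i\|^2=a^2+c^2\cosh^2u_\theta\ge1$ at an interior point, and $\|b_i\|=1$ at a boundary point. Hence $K\succeq\diag(\|b_i\|^2)$ and $\|b_i\|^2\le\tau_i\le\Theta\|b_i\|^2$. The Hessian of an interior residual has norm $c\,|\sinh u_\theta|\,\|\varphi\|^2\le\Theta\sqrt{\tau_i}$, which gives \eqref{eq:pointwise}.
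\end{proof}

\subsection{Fast Estimation of the Traces}\label{sec:sketch}

Admissible estimates for all blocks can be obtained from a few Jacobian-vector products. We use the exact-derivative version of the estimator in \cite[Theorem 5]{HP}.

\begin{corollary}[Sketched Weights]
Suppose that each set of estimates in Algorithm \ref{alg:power} or \ref{alg:warm} is computed as
\[
    \widehat\tau_i=\frac3N\sum_{l=1}^N\|\nabla\calR_i(\theta)^\top g_l\|^2
\]
from fresh independent standard Gaussian vectors $g_l\in\R^p$. If $N\ge50\log(2mk/\delta)$, then with probability at least $1-\delta$ the first $k$ sets are admissible. On this event, the bounds of Theorems \ref{thm:power} and \ref{thm:warm} hold for the first $k$ steps and the first $k$ phases, respectively.
\end{corollary}
\begin{proof}
Conditionally on $\theta$, diagonalizing gives $Z:=\widehat\tau_i/(3\tau_i)-1=\sum_j\alpha_j(Y_j^2-1)$, where the $Y_j$ are independent standard Gaussians, $0\le\alpha_j\le1/N$, and $\sum_j\alpha_j=1$. By \cite[Lemma 1]{LM}, for $x>0$ each of the events
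\[
    Z\ge2\|\alpha\|\sqrt x+2\|\alpha\|_\infty x,\qquad Z\le-2\|\alpha\|\sqrt x
\]
has probability at most $e^{-x}$. Taking $x=N/50$ shows that $|Z|\le1/3$ with probability at least $1-2e^{-N/50}$. A union bound completes the proof.
\end{proof}

\section{Optimality of the Weights}\label{sec:opt}

\subsection{Lower Bound for All Rules}

We now show that no rule can do much better than Theorems \ref{thm:power} and \ref{thm:warm}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m=2$, $\mu\le1/10$, $2\le\kappa<\infty$, and $2\le\nu\le\mu^{-1/2}$, and set $M=\min\{\sqrt\kappa,\nu/\log\nu\}$. For every rule, there is a problem with $p\le10$ that satisfies Assumption \ref{ass} and on which
\[
    \max_i\|\calR_i(\theta_t)\|>D/2\qquad\text{for all }t\le cM/\mu.
\]
For a frozen rule, the same holds for all $t\le cM^2/\mu$. If in addition $\mu\le\kappa^{-3}$, then the problem satisfies Assumption \ref{ass} with $\R^p$ in place of $\calP$.
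\end{theorem}

In the proof, every step advances a coordinate $s$, so the iterates trace out the graph of a function of $s$. This lets us choose the stiffness of each block as the trajectory advances. The next lemma extends such choices to a residual map on the whole space. We write
\[
    \theta=(s,z,x_1,x_2,u,y)\in\R^4\times\R^2\times\R^4,\qquad k_1=2,\quad k_2=-2.
\]

\begin{lemma}[Residuals Adapted to a Curve]\label{lem:family}
There are absolute constants $C_0,C_1$ with the following property. Let $S\ge36$, $h=1/(6S)$, and $a=C_0\sqrt\mu$, and suppose that $aS\log S\le1$. Let $\gamma:\R\to\R$ be $2$-Lipschitz, and let $b_1,b_2\in C^2(\R,[0,1])$ satisfy
\[
    b_1b_2=0,\qquad |b_i'|\le2/h,\qquad |b_i''|\le6/h^2.
\]
Assume that $\gamma,b_1,b_2$ vanish on $(-\infty,0]$, and set $\sigma_i=S^{b_i}$. Then there are $C^1$ functions $\Phi_i(s,z)$ with $\Phi_i(0,0)=0$ and $C^1$ maps $\calR_1,\calR_2:\R^{10}\to\R^3$ such that:
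\begin{enumerate}[label=(\roman*)]
    \item With $\theta_0=(0,0,2,2,0,0)$, Assumption \ref{ass} holds with the given $\mu$ and with $\kappa=C_1S^2$, $\beta=C_1S\log S$, and $D=2a$. If $aS^3\le1$, then it holds on all of $\R^{10}$.
    \item Let $r_i=x_i+\Phi_i(s,z)$. At every point with $z=\gamma(s)$, $u=0$, and $y=0$, we have
    \[
        \nabla\Phi_i=-\sigma_i(s)(1,k_i),\quad
        \calR_i=(ar_i,0,0),\quad
        \nabla\L_i=a^2r_i\nabla r_i,\quad
        \|K_{ii}\|\ge\sigma_i(s)^2,
    \]
    and the matrix $\nabla\calR_i$ is determined by $a$ and $\sigma_i(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction is given in Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{A linear example.} Let $\calR_i=(\sqrt{2\mu}\,x_i,\sqrt{1-2\mu}\,u_i)$, starting from $u_i=0$ and $\sqrt{2\mu}\,x_i=D$. Assumption \ref{ass} holds on the whole space. By \eqref{eq:stable}, we have $\lambda_i\le5/2$, so each step multiplies $x_i$ by at least $1-5\mu\ge e^{-10\mu}$. Hence every rule has
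\begin{equation}\label{eq:linear}
    \|\calR_i(\theta_t)\|\ge De^{-10\mu t}.
\end{equation}

\textit{Choice of parameters.} Let $S=c_1M$ for a small absolute constant $c_1$. If $S<36$, then the theorem follows from \eqref{eq:linear}, so assume $S\ge36$. We have $S\log S\le c_1\nu\le c_1\mu^{-1/2}$. For small $c_1$, it follows that
\[
    aS\log S\le1,\qquad C_1S^2\le\kappa,\qquad 2C_0C_1S\log S\le\nu,
\]
and that $aS^3\le1$ if $\mu\le\kappa^{-3}$. In particular, $a\le1/S$. Replacing $\calR(\theta)$ by $\varrho\calR(\theta/\varrho)$ preserves the kernel and the product $\beta D$. We may therefore work with the scaling $D=2a$ of Lemma \ref{lem:family}, and we must keep $\max\{r_1,r_2\}>1$.

\textit{The motion of the iterates.} We define $\gamma,b_1,b_2$ from left to right. Suppose that they are defined up to the coordinate $s_t$ of $\theta_t$, that $\theta_t$ is a point as in (ii), and that $r_1,r_2>0$ there. By (ii), this fixes the information that the rule receives at $\theta_t$, and hence its weights. The step changes $(s,z)$ by $\sum_iF_i(1,k_i)$, changes $x_i$ by $-F_i/\sigma_i(s_t)$, and leaves $u$ and $y$ at zero, where
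\begin{equation}\label{eq:force}
    0\le F_i:=a^2\lambda_i\sigma_i(s_t)r_i(\theta_t)\le\frac{2a^2r_i(\theta_t)}{\sigma_i(s_t)}.
\end{equation}
The upper bound comes from \eqref{eq:stable}. Unless the step is zero, $s$ increases by $F_1+F_2$. We extend $\gamma$ linearly so that its graph contains the segment traversed by $(s,z)$. The slope lies in $[-2,2]$.

Parametrize the polygonal path by $s$, and let $\pi_i=F_i/(F_1+F_2)$ on each segment. The vectors $(1,k_i)$ have squared norm $5$ and inner product $-3$. Thus, however $b_1$ and $b_2$ are continued,
\begin{equation}\label{eq:ode}
    \frac{dr_i}{ds}=\sigma_i(s)(3-8\pi_i)-\frac{\pi_i}{\sigma_i(s_t)}
    \ge\sigma_i(s)(3-9\pi_i)\ge-6\sigma_i(s).
\end{equation}
During one step, $r_i$ therefore falls by at most $9SF_i\le18Sa^2r_i(\theta_t)$. Since $18Sa^2\le1/2$, we obtain
\begin{equation}\label{eq:half}
    r_i(s)\ge r_i(\theta_t)/2>0\qquad\text{for }s_t\le s\le s_{t+1}.
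\end{equation}

\textit{The choice of stiffness.} Let $\chi(x)=10x^3-15x^4+6x^5$, which increases from $0$ to $1$ on $[0,1]$ with $|\chi'|\le2$ and $|\chi''|\le6$. We divide $s\ge0$ into cycles. In each cycle, one block $j$ is stiff, and the other block $j'$ is soft, with $b_{j'}=0$. A cycle that starts at $s^0$ has three parts.
\begin{enumerate}
    \item On $[s^0,s^0+h]$, set $b_j(s)=\chi((s-s^0)/h)$.
    \item Keep $b_j=1$ until the first $s^1\ge s^0+h$ with $r_j(s^1)\ge3$.
    \item On $[s^1,s^1+h]$, set $b_j(s)=1-\chi((s-s^1)/h)$.
\end{enumerate}
The next cycle exchanges $j$ and $j'$.

This is well defined because, by \eqref{eq:ode}, $r_j(s)$ depends only on data to the left of $s$, and each cycle has length at least $2h$. After $T$ steps, we complete any ramp in progress and then extend $b_1,b_2$ by constants. We also extend $\gamma$ by a constant. Lemma \ref{lem:family} now gives a single residual map. By (ii) and \eqref{eq:ode}, it returns exactly the data used above, so the rule produces exactly these iterates on it.

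\textit{The lower bound.} Let $T=\lfloor S/(216a^2)\rfloor$. In the third part of a cycle, \eqref{eq:ode} gives $r_j\ge3-6Sh=2$. Hence every cycle, including the first, starts with $r_{j'}\ge2$. In the first part of a cycle, $r_{j'}\ge2-6h=2-1/S$.

It remains to consider a point of the path in the second part. Let $I$ be the interval from $s^0+h$ to this point. On $I$, we have $0<r_j<3$ and $\sigma_j=S$. Integrating \eqref{eq:ode} gives
\[
    3\ge S\int_I(3-9\pi_j)\,ds,\qquad\text{so that}\qquad |I|\le\frac1S+3\int_I\pi_j\,ds.
\]
Each step contributes at most $F_j$ to the last integral. A step that starts in $I$ has $F_j\le6a^2/S$ by \eqref{eq:force}. At most one contributing step starts before $I$. It starts with $r_j\le6$ by \eqref{eq:half}, and so it has $F_j\le12a^2$. Therefore $|I|\le1/S+36a^2+18a^2T/S$, and
\[
    r_{j'}\ge2-\frac1S-6|I|\ge2-\frac7S-216a^2-\frac{108a^2T}S
    \ge2-\frac7{36}-\frac16-\frac12>1.
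\]
Since $S=c_1M$ and $a^2=C_0^2\mu$, this proves the first claim.

\textit{Frozen rules.} The data at $\theta_0$ do not depend on $\gamma,b_1,b_2$. We may thus read off $\Lambda_0$ and choose $j$ with $\lambda_{j,t}\ge\lambda_{j',t}$ for all $t$. Use a single cycle with stiff block $j$ whose second part never ends. While $s\le h$, we have $r_{j'}\ge2-1/S$. By \eqref{eq:force} and \eqref{eq:ode}, each step multiplies $r_{j'}$ by at least $1-9a^2\lambda_{j'}$. Always $\lambda_{j'}\le2$, and once $s_t\ge h$ we have $\lambda_{j'}\le\lambda_j\le2/S^2$. For $t\le S^2/(54a^2)$, it follows that
\[
    r_{j'}(\theta_t)\ge\Big(2-\frac1S\Big)(1-18a^2)\Big(1-\frac{18a^2t}{S^2}\Big)>1.\qedhere
\]
\end{proof}

We can now state the main result. Let $T^*(\eps)$ be the least $T$ for which some rule reaches $\max_i\|\calR_i\|\le\eps D$ within $T$ steps on every problem satisfying Assumption \ref{ass} with the given constants.

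\begin{theorem}[Square-Root Law]\label{thm:law}
Let $m=2$, $\mu\le1/10$, $2\le\kappa<\infty$, $2\le\nu\le\mu^{-1/2}$, and $0<\eps\le1/2$. Then, with absolute constants $c,C>0$,
\[
    \frac c\mu\Big(\min\Big\{\sqrt\kappa,\frac\nu{\log\nu}\Big\}+\log\frac1\eps\Big)
    \le T^*(\eps)\le
    \frac C\mu\Big(\min\big\{\sqrt\kappa\,\log\kappa\,\log\nu,\ \nu\big\}+\log\frac\kappa\eps\Big).
\]
\end{theorem}
\begin{proof}
The lower bound follows by averaging the bounds from Theorem \ref{thm:lower} and \eqref{eq:linear}. For the upper bound, Algorithm \ref{alg:warm} takes $O(\mu^{-1}(\nu+\log(\kappa/\eps)))$ steps. Alternatively, since $\beta D\le1$, Algorithm \ref{alg:power} reduces both residuals to $D/\nu$ in $O(\mu^{-1}\sqrt\kappa\log\kappa\log\nu)$ steps. From the resulting point, Assumption \ref{ass} holds with $D/\nu$ in place of $D$, so the drift is $1$. Algorithm \ref{alg:warm} then finishes in $O(\mu^{-1}\log(\kappa/\eps))$ steps.
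\end{proof}

\begin{remark}
The lower bound concerns the iteration \eqref{eq:gd} with stable, blockwise scalar weights. It does not cover momentum, restarts, line searches, or full preconditioners such as $K^{-1}$. For a randomized rule, it gives a hard problem for each fixed seed, but no bound on the expected number of steps. The hard residual maps are constructed for the proof, and we do not claim that they arise from a standard network architecture.
\end{remark}

\subsection{Weights Chosen in Hindsight}

The problem in Theorem \ref{thm:lower} depends on the rule. For small $\mu$ this is unavoidable, because every fixed problem admits a fast sequence of weights.

\begin{theorem}[Convergence in Hindsight]\label{thm:hindsight}
Let Assumption \ref{ass} hold with $m=2$, $\kappa<\infty$, and $\mu\le1/(\kappa\nu^4)$. For every $\eps\in(0,1)$, there is a sequence of stable weights that reaches $\max_i\|\calR_i\|\le\eps D$ in $2T$ steps, where
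\[
    T=\Big\lceil\frac{24}\mu\log\frac H{\eps^2}\Big\rceil,\qquad H=4\sqrt{\kappa/\mu}.
\]
\end{theorem}
\begin{proof}
We first show that a product of residual norms can be reduced at a rate independent of the imbalance. For a nonempty $J\subseteq\{1,2\}$ and $\alpha\in[0,1]$, define
\[
    P_J=\prod_{i\in J}\|\calR_i\|,\quad
    d=\min_{i\in J}\frac{\|\calR_i\|}{\sqrt{\tau_i}},\quad
    g=\sum_{i\in J}\frac{\nabla\L_i}{\|\calR_i\|^2},\quad
    \eta=\frac{d^2}{8(1+\beta d)},\quad
    v=\alpha\eta g,
\]
with $v=0$ if $d=0$. The step $\theta\mapsto\theta-v$ has $\lambda_i\tau_i\le1/8$, so it is stable. For $d>0$, the triangle inequality and \eqref{eq:pl} give $\sqrt{2\mu}/d\le\|g\|\le2/d$. Hence $\|v\|\le d/(4(1+\beta d))$. In particular, $\beta\|v\|\le1$, and $v$ is continuous in $(\theta,\alpha)\in\calP\times[0,1]$, also where $d=0$.

For $d>0$ and $i\in J$, the inequality $1+x\le e^x$ gives
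\[
    \|\calR_i+\Delta_i\|\le\|\calR_i\|\exp\Big(\frac{\langle\calR_i,\Delta_i\rangle+\|\Delta_i\|^2/2}{\|\calR_i\|^2}\Big).
\]
By \eqref{eq:taylor}, the sum of these exponents is at most $-\alpha\eta\|g\|^2+(\beta d+\frac94)\|v\|^2/d^2$. The new product therefore satisfies
\begin{equation}\label{eq:product}
    P_J'\le P_J\exp\big(-\tfrac12\|v\|\|g\|\big)\le P_J\exp\Big(-\frac{\alpha\mu}{8(1+\beta d)}\Big).
\end{equation}
For real $t\in[0,T]$, let $A_J^t$ be the composition of $T$ such steps, with $\alpha=\min\{1,(t-k)_+\}$ in step $k=0,\dots,T-1$. Then $A_J^t\theta$ is continuous in $(t,\theta)$, and $A_J^0$ is the identity. We abbreviate the three sets $J$ by $1$, $2$, and $12$.

Our hypothesis is equivalent to $\beta D\le(\mu/\kappa)^{1/4}$. Along the steps of $A_1^t\theta_0$, we have $d\le\|\calR_1\|\le D$, so \eqref{eq:product} gives $\|\calR_1(A_1^t\theta_0)\|\le De^{-\mu t/24}$. Moreover, since $\|v\|\|g\|\le1/2$, each of these steps lowers $\|\calR_1\|$ by at least
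\[
    \tfrac14\|v\|\|g\|\|\calR_1\|\ge\tfrac14\sqrt{2\mu}\,\|v\|.
\]
Their total length is thus at most $3D/\sqrt\mu$, and so $\|\calR_2(A_1^t\theta_0)\|\le D+3D\sqrt{\kappa/\mu}\le HD$. The same holds with the indices exchanged. In any subsequent steps with $J=\{1,2\}$, we have $\beta d\le\beta\sqrt{P_{12}}\le\beta D\sqrt H\le2$. Hence
\begin{equation}\label{eq:twostage}
    P_{12}(A_{12}^{t'}A_i^t\theta_0)\le HD^2e^{-\mu(t+t')/24}\le\eps^2D^2
    \qquad\text{whenever }t+t'\ge T.
\end{equation}

Now consider the continuous curve
\[
    \Gamma(t)=\begin{cases}
        A_{12}^{T-|t|}A_1^{|t|}\theta_0,&-T\le t\le0,\\
        A_{12}^{T-t}A_2^{t}\theta_0,&0\le t\le T,
    \end{cases}
\]
and the closed sets $Z_i=\{t:\|\calR_i(\Gamma(t))\|\le\eps D\}$. By \eqref{eq:twostage}, they cover $[-T,T]$. Also $-T\in Z_1$ and $T\in Z_2$. Since the interval is connected, some $t$ lies in both sets, and $\Gamma(t)$ is reached from $\theta_0$ by $2T$ stable steps.
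\end{proof}

\begin{remark}
All three behaviors occur in a single class. Take $m=2$, $\nu=\kappa\ge2$, and $\mu=\kappa^{-5}$, and ask for the largest residual to be halved. In the worst case, frozen rules need $\Omega(\kappa/\mu)$ steps, while the best rule needs between $\Omega(\sqrt\kappa/\mu)$ and $O(\sqrt\kappa\log\kappa/\mu)$ steps. The best weights in hindsight need $O(\log\kappa/\mu)$ steps on every problem.
\end{remark}

\section{Conclusion}

We studied how much adaptive loss weights can help gradient descent when the neural tangent kernel changes. For two losses, a positive definite equalized kernel, and drift $2\le\nu\le\mu^{-1/2}$, we determined the worst-case complexity of deterministic stable weighting up to logarithmic factors. The cost of imbalance is the smaller of the drift and the square root of the imbalance. The rules attaining this bound combine the loss values with rough estimates of the block traces, so sketching is accurate enough for them.

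The bounds differ by logarithmic factors, and we have not determined the complexity for $\nu>\mu^{-1/2}$, for randomized rules, or for methods with momentum. The assumption of a positive definite kernel also excludes losses that cannot vanish simultaneously. Finally, we have not tested the two algorithms numerically, and their behavior with resampled collocation points remains to be studied.

\appendix

\section{Proof of Lemma \ref{lem:family}}\label{app}

\begin{proof}
Throughout, $C$ denotes absolute constants that do not depend on $C_0$. Bounds on second derivatives are understood as bounds on the pointwise Lipschitz constant of the gradient. Set $\ell=h/\log S$.

\textit{The construction.} Let $\bar\gamma(s)=h^{-1}\int_{s-h}^s\gamma$. Then $|\bar\gamma-\gamma|\le h$, $|\bar\gamma'|\le2$, and $\bar\gamma'$ is $(4/h)$-Lipschitz. Fix smooth compactly supported functions $\omega:\R\to\R$ and $\psi:\R\to[0,1]$ such that $\omega(\xi)=\xi$ for $|\xi|\le3$, $\psi(\xi)=1$ for $|\xi|\le2$, and $\psi(\xi)=0$ for $|\xi|\ge3$. Define
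\[
    \xi=\frac{z-\bar\gamma(s)}h,\qquad
    \zeta(s,z)=\bar\gamma(s)+h\,\omega(\xi),\qquad
    \widetilde\sigma_i(s,z)=S^{\,b_i(s)\psi(\xi)}.
\]
Thus $\zeta=z$ where $|\xi|\le3$, and $1\le\widetilde\sigma_i\le\sigma_i\le S$. Let
\[
    \Phi_i(s,z)=\int_0^s(k_i\sigma_i'\gamma-\sigma_i)-k_i\sigma_i(s)\zeta(s,z).
\]
Writing $u=(u_1,u_2)$ and $y=(y_1,y_2)$ with $y_i\in\R^2$, we set
\[
    \calR_i=\Big(a(x_i+\Phi_i)+\sqrt{\ell^2+u_i^2}-\ell,\ \
    y_i+\ell\,\widetilde\sigma_i\,\big(\cos\tfrac{u_i}\ell-1,\ \sin\tfrac{u_i}\ell\big)\Big)\in\R\times\R^2.
\]
Differentiating $\Phi_i$ gives
\begin{equation}\label{eq:dphi}
    \partial_s\Phi_i=k_i\sigma_i'(\gamma-\zeta)-\sigma_i-k_i\sigma_i\partial_s\zeta,\qquad
    \partial_z\Phi_i=-k_i\sigma_i\partial_z\zeta.
\end{equation}

\textit{Proof of (ii).} On the curve $z=\gamma(s)$, we have $|\xi|\le1$. Hence $\zeta=z$ and $\widetilde\sigma_i=\sigma_i$ nearby, and \eqref{eq:dphi} gives $\nabla\Phi_i=-\sigma_i(1,k_i)$. If also $u=0$ and $y=0$, then $\calR_i=(ar_i,0,0)$, and its entries have the gradients $a\nabla r_i$, $\nabla y_{i,1}$, and $\nabla y_{i,2}+\sigma_i\nabla u_i$. This proves (ii).

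\textit{Size and smoothness.} The definitions give $|\zeta-\gamma|\le Ch$, $\|\nabla\zeta\|\le C$, and $\|\nabla^2\zeta\|\le C/h$. They also give
\[
    |\sigma_i'|\le C\sigma_i/\ell,\quad |\sigma_i''|\le C\sigma_i/\ell^2,\quad
    \|\nabla\widetilde\sigma_i\|\le C\widetilde\sigma_i/\ell,\quad
    \|\nabla^2\widetilde\sigma_i\|\le C\widetilde\sigma_i/\ell^2.
\]
Since $\gamma$ is $2$-Lipschitz and $h/\ell=\log S$, it follows from \eqref{eq:dphi} that
\[
    \|\nabla\Phi_i\|\le CS\log S,\qquad \|\nabla^2\Phi_i\|\le CS\log S/\ell.
\]
Now use $aS\log S\le1$ and $\|\partial_{u_i}\calR_i\|\ge\widetilde\sigma_i$. On all of $\R^{10}$, we obtain
\begin{equation}\label{eq:tau}
    \widetilde\sigma_i^2\le\tau_i\le C\widetilde\sigma_i^2,\qquad
    \|\nabla^2\calR_i\|\le C\widetilde\sigma_i/\ell\le C\sqrt{\tau_i}/\ell.
\end{equation}
We have $1/\ell=6S\log S$ and $\calR_i(\theta_0)=(2a,0,0)$. By \eqref{eq:pointwise}, Assumptions \ref{ass:size} and \ref{ass:smooth} therefore hold everywhere for a suitable $C_1$.

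\textit{Conditioning.} On the subspace $\{u=0,\ y=0\}$, the derivatives of both losses with respect to $u$ and $y$ vanish. So $\calP$ lies in this subspace. Fix a point in the subspace, or any point if $aS^3\le1$. For $\alpha=(\alpha_1,\alpha_2)$ with $\alpha_i=(\alpha_i^0,\alpha_i')\in\R\times\R^2$, let $Q=\|\nabla\calR\,\alpha\|$. We claim that
\begin{equation}\label{eq:claim}
    a\widetilde\sigma_i\|\alpha_i\|\le CQ,\qquad i=1,2.
\end{equation}
The $x_i$ and $y_i$ components of $\nabla\calR\,\alpha$ give $a|\alpha_i^0|\le Q$ and $\|\alpha_i'\|\le Q$. Since $aS\le1$, it only remains to bound $a\widetilde\sigma_j|\alpha_j^0|$ when $\widetilde\sigma_j>1$. In that case $|\xi|<3$, and the other block has $b_{j'}(s)=0$. The $z$ component of $\nabla\calR\,\alpha$ is then
\[
    -ak_j\sigma_j\alpha_j^0-ak_{j'}\alpha_{j'}^0
    +\ell\,\partial_z\widetilde\sigma_j\,\big\langle\alpha_j',\ (\cos\tfrac{u_j}\ell-1,\ \sin\tfrac{u_j}\ell)\big\rangle.
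\]
Therefore $a\sigma_j|\alpha_j^0|\le CQ(1+S|u_j|/\ell)$. This proves \eqref{eq:claim} when $|u_j|\le\ell/S$, and in particular on $\calP$. If $|u_j|>\ell/S$, we use the $u_j$ component instead, which gives
\[
    \frac{|\alpha_j^0|}{2S}\le\frac{|u_j|\,|\alpha_j^0|}{\sqrt{\ell^2+u_j^2}}\le Q+S\|\alpha_j'\|\le2SQ.
\]
Hence $a\widetilde\sigma_j|\alpha_j^0|\le4aS^3Q\le4Q$, and \eqref{eq:claim} holds in this case too.

Finally, \eqref{eq:tau} and \eqref{eq:claim} give $K\succeq C^{-1}a^2\diag(\tau_i)$. Since $a^2=C_0^2\mu$, the choice $C_0^2=2C$ yields Assumption \ref{ass:cond}. This proves (i).
\end{proof}

\end{document}
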